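# VECTOR-VALUED EQUILIBRIA FOR DISJOINT GROUPS OF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between the weak and the strong form of a vector equilibrium problem with $m$ criteria lies the following problem: split the criteria into $k$ groups, and find a point which is a weak solution for every group. We consider compact convex sets in $\mathbf R^d$, and impose Oettli's hypotheses of convexity and generalized monotonicity on every set of criteria. We show that the problem is solvable if $k$ is a prime power and $m\ge (k-1)(d+1)+1$, and that this bound is sharp. If $k$ is not a prime power and $d\ge(k+1)^2$, the same statement is false, even for vector variational inequalities with polynomial data. We conclude with related results for matrix-valued mappings.

## 1. The $k$-fold equilibrium problem

We work with the following data:

$K\subseteq \mathbf R^d$ is nonempty, convex and compact, with $d\ge1$;

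$Z:=\mathbf R^m$ is ordered by the cone $P:=\mathbf R^m_+$;

$F=(f_1,\dots,f_m)$ maps $K\times K$ into $Z$.

Oettli [10] studied, for general cones, the weak problem

$$x^*\in K,\qquad F(x^*,y)\notin-\operatorname{int}P,\quad\forall y\in K,\tag{1}$$

and the strong problem

$$x^*\in K,\qquad F(x^*,y)\in P,\quad\forall y\in K.\tag{2}$$

His results for (1) require the intersection of the sets $\{y\mid f_i(x,y)<0\}$ to be convex. Those for (2) require their union to be convex, which is seldom the case. We ask how far one can get from (1) towards (2) under hypotheses of the first kind.

Write $[m]:=\{1,\dots,m\}$. For nonempty $I\subseteq[m]$ let

$$\Psi_I:=\max_{i\in I}f_i,\qquad S_I:=\{x\in K\mid \Psi_I(x,y)\ge0\ \ \forall y\in K\}.$$

Thus $\Psi_I$ is the scalarization used in [10] for the cone $\{z\mid z_i\ge0\ \forall i\in I\}$, and $S_I$ is the weak solution set for the group $I$. It grows with $I$. The *$k$-fold problem* is to find a partition of $[m]$ into nonempty sets $I_1,\dots,I_k$, and a point

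$$x^*\in S_{I_1}\cap\dots\cap S_{I_k}.\tag{3}$$

For $k=1$ this is (1), and for $k=m$ it is (2). From now on $k\ge2$.

Two lines of earlier work are close to (3). Greenberg's theorem on majority voting [5] yields, for continuous convex preferences and $m\ge(k-1)(d+1)+1$, a point $x^*$ such that every $F(x^*,y)$ has at least $k$ nonnegative coordinates. It holds for all $k$. Problem (3) demands more: there must be such a coordinate in each of $k$ disjoint groups which do not depend on $y$.

Secondly, if $f_i(x,y)=\langle x-a_i,y-x\rangle$ with $a_i\in K$, then $S_I=\operatorname{conv}\{a_i\mid i\in I\}$. The solvability of (3) under the same bound on $m$ is then Tverberg's theorem [13], which also holds for all $k$. Its topological version, in which an affine map of a simplex is replaced by a continuous one, holds for prime powers [1], [11], [14], and fails for the other $k$ in high dimensions [9], [2].

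In Section 2 we solve (3) under this bound when $k$ is a prime power, by combining the argument for the topological Tverberg theorem with a fixed point condition. In Section 3 we construct a variational inequality for which the bound does not suffice, whenever $k$ is not a prime power and $d\ge(k+1)^2$. The known counterexamples exploit a nonlinear dependence on the point of the simplex. Our weighted sums are linear in the weights, so a different construction is needed. We do not decide the case of these $k$ when $d<(k+1)^2$, or when every $f_i$ is monotone.

## 2. The prime power case

Following [10], $f:K\times K\to\mathbf R$ is called *maximal $g$-monotone* if, for all $x,y\in K$,

$$f(x,y)\ge0\Longrightarrow g(y,x)\le0,\qquad \big(g(\xi,x)\le0\ \ \forall\xi\in\,]x,y]\big)\Longrightarrow f(x,y)\ge0.\tag{4}$$

We put $\mathbf 1:=(1,\dots,1)\in\mathbf R^k$ and $Q:=\mathbf R^k/\mathbf R\mathbf 1$. The symmetric group $\mathfrak S_k$ acts on $Q$ by permuting coordinates, and $\pi\in\mathfrak S_k$ acts with determinant $\operatorname{sgn}\pi$.

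The following lemma takes the place of the KKM Lemma. It rests on the multiplicativity of Euler classes, a familiar tool for Tverberg-type theorems with parameters; compare [6].

**Lemma 1.** *Let $\zeta$ be a real vector bundle over a finite cell complex $Y$. Suppose that, over some field of coefficients, $\zeta$ is oriented and has Euler class $e(\zeta)\neq0$. Let $h:K\times Y\to K$ be continuous, and let $s$ be a continuous section of the pullback of $\zeta$ to $K\times Y$. Then there exists $(x,\eta)$ with $h(x,\eta)=x$ and $s(x,\eta)=0$.*

*Proof.* Take a closed ball $D$ about $0$ with $K\subseteq\operatorname{int}D$. Extend $h$ and $s$ to $D\times Y$ by means of the metric projection onto $K$. For $0\le t\le1$ the section $(x-th,ts)$ of $\mathbf R^d\oplus\zeta$ has no zero on $\partial D\times Y$. Hence all these sections have the same relative Euler class in $H^*(D\times Y,\partial D\times Y)$. For $t=0$ this class is the cross product of a generator of $H^d(D,\partial D)$ with $e(\zeta)$, so it is nonzero. Therefore $(x-h,s)$ has a zero, and at this zero $x=h(x,\eta)\in K$. □

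**Theorem 1.** *Let $k$ be a prime power, let $m\ge(k-1)(d+1)+1$, and assume:*

(i) *$f_i(x,x)\ge0$ for all $i$ and $x$;*

(ii) *$W_i(x):=\{\xi\in K\mid f_i(x,\xi)<0\}$ is convex for all $i$ and $x$;*

(iii) *for every nonempty $I\subseteq[m]$, $\Psi_I$ is maximal $g_I$-monotone for some $g_I$ such that all the sets $\{\xi\in K\mid g_I(y,\xi)\le0\}$, $y\in K$, are closed.*

*Then problem* (3) *has a solution.*

*Proof.* Fix $I$, and let $x\notin S_I$. The second implication in (4) gives $\xi\in K$ with $g_I(\xi,x)>0$. Then $g_I(\xi,x')>0$ for all $x'$ near $x$, and the first implication gives $\Psi_I(x',\xi)<0$. So $K\setminus S_I$ is open in $K$. By (ii), a partition of unity provides a continuous map $\sigma_I$ on this set with $\sigma_I(x)\in\bigcap_{i\in I}W_i(x)$. Let

$$v_I(x):=\min\{1,\operatorname{dist}(x,S_I)\}\,(\sigma_I(x)-x)$$

outside $S_I$, and let $v_I:=0$ on $S_I$. Then $v_I$ is continuous and $x+v_I(x)\in K$.

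For $\lambda\in\mathbf R^m_+$ let $|\lambda|:=\sum_i\lambda_i$ and

$$c_I(\lambda):=\max\Big\{0,\ \min_{i\in I}\lambda_i-\max_{i\notin I}\lambda_i\Big\},\qquad v(x,\lambda):=\sum_Ic_I(\lambda)v_I(x),$$

where an empty maximum is $0$. We have $\sum_Ic_I(\lambda)=\max_i\lambda_i\le|\lambda|$. We claim that

$$\lambda\ne0,\quad v(x,\lambda)=0\quad\Longrightarrow\quad x\in S_{\operatorname{supp}\lambda}.\tag{5}$$

Choose $i$ with $\lambda_i$ maximal. Every $I$ with $c_I(\lambda)>0$ contains $i$, and $\operatorname{supp}\lambda$ is such a set. If $x\notin S_{\operatorname{supp}\lambda}$, the equation $v(x,\lambda)=0$ therefore expresses $x$ as a convex combination of points of $W_i(x)$. This contradicts (i) and (ii), and proves (5).

Let $k=p^r$, and let $\Gamma:=(\mathbf Z/p)^r$ act simply transitively on $[k]$. Let $E$ consist of the tuples $\eta=(\lambda^1,\dots,\lambda^k)$ of vectors in $\mathbf R^m_+$ with pairwise disjoint supports and $\sum_j|\lambda^j|=1$. This is the $m$-fold join of a set of $k$ points. It is $(m-2)$-connected, and $\Gamma$ acts freely on it.

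The representation $Q^{d+1}$ has dimension $n:=(k-1)(d+1)\le m-1$, and defines a vector bundle $\zeta$ over $E/\Gamma$. As in the topological Tverberg theorem [11], [14], [12], its Euler class modulo $p$ is nonzero. Indeed, $\Gamma$ fixes no nonzero vector of $Q^{d+1}$, so the Euler class in $H^n(B\Gamma;\mathbf F_p)$ is a product of nonzero linear forms in a polynomial subring. Moreover, $H^n(B\Gamma;\mathbf F_p)\to H^n(E/\Gamma;\mathbf F_p)$ is injective, since $E$ is $(n-1)$-connected.

Now let

$$h(x,\eta):=x+\sum_{j=1}^kv(x,\lambda^j)\in K,$$

and let $s(x,\eta)\in Q^{d+1}$ be the class of $\big(|\lambda^j|,v(x,\lambda^j)\big)_{j\in[k]}$ modulo constant tuples. Then $h$ is invariant and $s$ is equivariant, so Lemma 1 applies with $Y=E/\Gamma$. At the resulting point all $|\lambda^j|$ equal $1/k$, and the vectors $v(x,\lambda^j)$ are equal and have sum zero. By (5), $x\in S_{\operatorname{supp}\lambda^j}$ for all $j$. Adding the unused indices to one of the supports, we obtain (3). □

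*Remark 1.* Condition (iii) holds in each of the two situations singled out in [10].

If all the sets $\{x\mid f_i(x,y)\ge0\}$ are closed, take $g_I(y,x):=-\Psi_I(x,y)$. In particular, for $k$ and $m$ as in Theorem 1, any $m$ lower semicontinuous quasiconvex functions on $K$ can be split into $k$ groups with a common weakly efficient point.

If each $f_i$ satisfies conditions (i)–(vi) of [10, Theorem 1] with some $g_i$, take $g_I:=\min_{i\in I}g_i$. Only the second implication in (4) needs checking. If $\Psi_I(x,y)<0$, condition (vi) there gives $\Psi_I(u,y)<0$ for $u\in\,]x,y[$ near $x$. Conditions (i) and (v) there then give $g_I(u,x)>0$. This case includes variational inequalities with hemicontinuous pseudomonotone components.

*Remark 2.* The bound on $m$ cannot be lowered for any $k$. Let $K$ be a $d$-simplex, let $a_1,\dots,a_m$ list each vertex $k-1$ times, and let $f_i(x,y):=\langle x-a_i,y-x\rangle$. Given $x$, let $y$ be its nearest point in a facet not containing $x$. Then $f_i(x,y)<0$ for all $a_i$ in that facet. So at most $k-1$ coordinates of $F(x,y)$ are nonnegative, and $x$ does not solve (3).

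## 3. The case where $k$ is not a prime power

For arbitrary $k$, merging groups shows that $m\ge(q-1)(d+1)+1$ suffices in Theorem 1, where $q$ is the least prime power with $q\ge k$. We now show that $q$ cannot in general be replaced by $k$. Throughout this section $k$ is not a prime power, and

$$d\ge(k+1)^2,\qquad m:=(k-1)(d+1)+1.$$

Let $M:=(\mathbf R^d)^m$. Let $\Sigma$ consist of those $z=(z_1,\dots,z_m)\in M$ whose entries can be split into $k$ groups, each having $0$ in its convex hull. Put $U:=M\setminus\Sigma$. We shall construct a map from a $d$-ball into $U$ whose $m$ components point outwards on the boundary.

A *labelling* is a map $\ell:[m]\to[k]$, and its *classes* are the sets $\ell^{-1}(j)$. Let $A_\ell(z)$ be the $(m+d)\times m$ matrix with columns

$$e_{\ell(i)}\otimes(1,z_i)\in\mathbf R^k\otimes\mathbf R^{d+1},\qquad i\in[m].$$

A *representation* of $z$ is a pair $(\ell,\lambda)$ with $\lambda\in\mathbf R^m_+$ and

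$$A_\ell(z)\lambda=\mathbf 1\otimes(1,0).\tag{6}$$

This says that $\sum\lambda_i=1$ and $\sum\lambda_iz_i=0$ on each class. Hence $\Sigma$ is the set of points which have a representation.

For fixed $\ell$, the points represented with $\ell$ form a closed semialgebraic set, which is empty unless $\ell$ is surjective. For surjective $\ell$, the pairs $(z,\lambda)$ form a vector bundle of rank $d(m-k)$ over a product of simplices of dimension $m-k=(k-1)d$. The total dimension is $dm-d$. So $\Sigma$ is closed and has codimension at least $d$. By general position $U$ is $(d-2)$-connected, and the Hurewicz theorem gives

$$\pi_{d-1}(U)\cong H_{d-1}(U)\cong H_d(M,U),\tag{7}$$

with integer coefficients. We first describe some elements of this group and some relations between them.

**Lemma 2.** *Let $C_1,\dots,C_k\subseteq[m]$ be nonempty and disjoint, and suppose that either*

(a) *they cover $[m]$, and each has at most $d-1$ elements; or*

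(b) *they cover all indices but one, and each has at most $d-2$ elements.*

*Let $\lambda$ be positive on their union and zero elsewhere, with sum $1$ on each $C_j$. Let $L:=\{z\in M\mid\sum_{i\in C_j}\lambda_iz_i=0\ \forall j\}$. Then every $z\in L$ outside an algebraic subset of codimension at least $2$ has these properties:*

(i) *$(z_i)_{i\in C}$ is linearly independent whenever $|C|\le d-1$ and $C$ contains no $C_j$;*

(ii) *every representation of $z$ has weight vector $\lambda$, and the parts of its classes carrying positive weight are the sets $C_j$.*

*Proof.* If $C$ contains no $C_j$, the projection $L\to(\mathbf R^d)^C$ is onto. For $|C|\le d-1$ the dependent tuples have codimension $d-|C|+1\ge2$. This gives (i).

Assume (i), and take a representation of $z$. The parts $C'_1,\dots,C'_k$ of its classes carrying positive weight index dependent families. So each contains some $C_j$ or has at least $d$ elements. Suppose that exactly $r\ge1$ of them contain no $C_j$. The others contain at least $k-r$ of the sets $C_j$. This leaves at most $r(d-1)$ indices in case (a), and at most $r(d-2)+1$ in case (b). Both numbers are smaller than $rd$, a contradiction.

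After renumbering, $C'_j$ therefore consists of $C_j$ and possibly the uncovered index. By (i), deleting one element of $C_j$ from $C'_j$ leaves an independent family. So the linear dependence on $C'_j$ is unique up to a factor, and (ii) follows. □

Call $\ell$ *admissible* if it is surjective and its classes have at most $d-1$ elements. For such $\ell$ let $R_\ell$ be the connected manifold of pairs $(z,\lambda)$ which satisfy (6) with all $\lambda_i>0$. Call such a pair, or the point $z$, *simple* if the only representations of $z$ are $(\pi\ell,\lambda)$, $\pi\in\mathfrak S_k$. Equivalently, $A_\ell(z)$ is injective and no labelling outside $\mathfrak S_k\ell$ represents $z$. This is an open condition. By Lemma 2(a), the other pairs form a semialgebraic subset of $R_\ell$ of codimension at least $2$. Hence the simple pairs form a nonempty connected set.

Near a simple point, $\Sigma$ is a submanifold of codimension $d$. Differentiating (6), we see that its tangent space consists of those $w\in M$ for which

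$$Dw:=\sum_i\lambda_i\,e_{\ell(i)}\otimes(0,w_i)$$

lies in the range of $A_\ell(z)$. We call a transversal frame $w^1,\dots,w^d$ *positive* if

$$\det\big[A_\ell(z),Dw^1,\dots,Dw^d\big]>0.\tag{8}$$

A small positively oriented transversal $d$-disc defines an element of $H_d(M,U)$. This element is locally constant as a function of the simple pair, so it depends only on $\ell$. We denote it by $\mu(\ell)$.

Consider a smooth map of a compact oriented $d$-manifold into $M$, which sends the boundary into $U$ and meets $\Sigma$ only transversally at simple points. By excision, its class in $H_d(M,U)$ is the sum of the corresponding elements $\pm\mu(\ell)$, with the signs of the determinants in (8).

By a *pencil* we mean $k$ labellings which agree outside one index $\nu$, take the $k$ different values at $\nu$, and remain surjective when $\nu$ is deleted.

**Lemma 3.** *For admissible $\ell$ and $\pi\in\mathfrak S_k$ we have $\mu(\pi\ell)=(\operatorname{sgn}\pi)^{d+1}\mu(\ell)$. The sum of $\mu$ over any pencil of admissible labellings is zero.*

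*Proof.* Replacing $\ell$ by $\pi\ell$ multiplies the matrix in (8) from the left by $\pi\otimes\mathrm{id}$. This proves the first assertion.

Let $\ell^1,\dots,\ell^k$ be a pencil of admissible labellings, with $\ell^j(\nu)=j$. The classes $C_1,\dots,C_k$ of their common restriction satisfy (b) of Lemma 2. Choose $\lambda$ and $z$ as in that lemma. Put

$$E_j:=\operatorname{span}\{z_i\mid i\in C_j\},\qquad N:=E_1^\perp\times\dots\times E_k^\perp.$$

Then $\dim E_j=|C_j|-1$, so $\dim N=d+1$. Embed $N$ in $M$ by placing the component $w_j$ of $w\in N$ at every index of $C_j$, and $0$ at $\nu$. Let $p_j$ be the orthogonal projection of $z_\nu$ onto $E_j^\perp$, viewed also as an element of the $j$-th factor of $N$. By property (i) of Lemma 2, $p_j\ne0$ and $A_{\ell^j}(z)$ is injective.

Let $w\in N$ be small. By property (ii) and closedness, $z+w$ can only be represented with labellings $\pi\ell^j$. If $(\ell^j,\lambda')$ represents $z+w$, projection onto the spaces $E_h^\perp$ gives

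$$w_h=0\quad(h\ne j),\qquad (1-\lambda'_\nu)w_j=-\lambda'_\nu p_j.$$

Hence $w\in-\mathbf R_+p_j$.

Conversely, let $w=-\varepsilon p_j$ with small $\varepsilon>0$. The $|C_j|+1$ entries of $z+w$ indexed by $C_j\cup\{\nu\}$ are affinely independent, and lie in the $|C_j|$-dimensional space $E_j+\mathbf Rp_j$. So $0$ is an affine combination of them. Its weights are close to those of $\lambda$, and the weight at $\nu$ is $\varepsilon/(1+\varepsilon)>0$. Thus $z+w$ is a simple point for $\ell^j$.

Consequently a small sphere about $z$ in $z+N$ meets $\Sigma$ in exactly $k$ simple points, one for each $\ell^j$. Fix an orientation of $N$. At the $j$-th point choose a tangent frame $w^1,\dots,w^d$ of the sphere, independent of the radius, such that $(-p_j,w^1,\dots,w^d)$ is positive in $N$. As the radius tends to $0$, the determinant in (8) tends to

$$\det\big[A_{\ell^j}(z),Dw^1,\dots,Dw^d\big].$$

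Here $D$ and the columns of $A_{\ell^j}(z)$ other than column $\nu$ do not depend on $j$. These columns form a basis of $\bigoplus_h e_h\otimes(\mathbf R\times E_h)$, and $D$ maps $N$ isomorphically onto a complement of this space. Modulo this space, column $\nu$ equals $Dp_j$. So the limit is $\det_N(p_j,w^1,\dots,w^d)$ times a nonzero constant independent of $j$.

Hence all $k$ intersections are transversal and have the same sign. The sphere bounds in $M$, and therefore $\sum_j\mu(\ell^j)=0$. □

Split $[m]$ into $J_0:=[k]$ and sets $J_1,\dots,J_d$ of $k-1$ elements each. Let $\bar e_j$ be the image of $e_j$ in $Q$, and take determinants in $Q$ with respect to the basis $\bar e_1,\dots,\bar e_{k-1}$. For $t\ge1$ put

$$\delta_t(\ell):=\det\big(\bar e_{\ell(i)}\big)_{i\in J_t}.$$

This is $\pm1$ if $\ell$ is injective on $J_t$, and $\delta_t(\pi\ell)=\operatorname{sgn}\pi\cdot\delta_t(\ell)$.

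A *pattern* is a sequence $o=(o_2,\dots,o_d)$ in $[k]$ which takes every value at least $k+1$ times. It is *rich* if it takes every value at least $k+2$ times. Rich patterns exist, since $d-1\ge k(k+2)$. For a pattern $o$ and a surjective map $\ell':J_0\cup J_1\to[k]$ define

$$\beta_o(\ell'):=\sum_\ell\delta_2(\ell)\cdots\delta_d(\ell)\,\mu(\ell),$$

where $\ell$ runs over the extensions of $\ell'$ with $\ell(J_t)=[k]\setminus\{o_t\}$ for $t\ge2$. The classes of such an extension have at most $k+(d-1)-(k+1)=d-2$ elements. So it is admissible, and it remains so if one label outside $J_0\cup J_1$ is changed.

**Lemma 4.** *The function $\beta:=\beta_o$ is the same for all rich patterns $o$. It is invariant under $\mathfrak S_k$, and its sum over any pencil of labellings of $J_0\cup J_1$ is zero.*

*Proof.* First let two patterns $o,o'$ differ only at $t$, with $o_t=p$ and $o'_t=q$. Let $r_1,\dots,r_{k-2}$ be the elements of $[k]\setminus\{p,q\}$. Fix the labels outside $J_t$ as in a term of $\beta_o(\ell')$. For $j\in[k]$ and an ordering $\omega$ of $J_t$, let $\ell_{\omega,j}$ assign the labels $r_1,\dots,r_{k-2},j$ to $J_t$ in the order $\omega$. Put

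$$s_j:=\sum_\omega\operatorname{sgn}\omega\cdot\mu(\ell_{\omega,j}),\qquad \theta_j:=\det(\bar e_{r_1},\dots,\bar e_{r_{k-2}},\bar e_j).$$

Lemma 3 gives $\sum_js_j=0$. For $j\notin\{p,q\}$ the terms of $s_j$ cancel in pairs, so $s_q=-s_p$. Likewise $\theta_q=-\theta_p$, since $\sum_j\bar e_j=0$. Thus $\theta_qs_q=\theta_ps_p$. Up to a common factor, these are the contributions of the fixed outside labels to $\beta_o(\ell')$ and $\beta_{o'}(\ell')$. Hence $\beta_o=\beta_{o'}$.

Any two rich patterns are joined by a chain of such steps. First make the multiplicities agree, one entry at a time. Then apply transpositions, each of which consists of two steps with a pattern in between. This proves the first assertion. It follows that

$$\beta(\pi\ell')=\beta_{\pi o}(\pi\ell')=(\operatorname{sgn}\pi)^{(d-1)+(d+1)}\beta_o(\ell')=\beta(\ell').$$

The last assertion follows termwise from Lemma 3. □

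Fix a rich pattern $o$, and put $o_1:=1$. Call $\ell$ *standard* if it is the identity on $J_0$ and $\ell(J_t)=[k]\setminus\{o_t\}$ for $t=1,\dots,d$. Let

$$\gamma:=\sum_{\ell\ \text{standard}}\delta_1(\ell)\cdots\delta_d(\ell)\,\mu(\ell)\ \in H_d(M,U).$$

The next proof is Özaydin's transfer argument [11], applied to $2k-1$ points on a line. It is the only place where the arithmetic of $k$ matters.

**Lemma 5.** $\gamma=0$.

*Proof.* Let $Y$ be the space of $k$-tuples of probability vectors on $J_0\cup J_1$ with disjoint supports. This is a cell complex of dimension $k-1$, and $\mathfrak S_k$ permutes its cells freely. The top cells correspond to the surjective labellings $\ell'$ of $J_0\cup J_1$. The cells of dimension $k-2$ correspond to the pencils.

The cell $\ell'$ is the nonnegative part of the fibre over $\mathbf 1$ of the map $\mathbf R^{2k-1}\to\mathbf R^k$ which sums over the classes. Orient it as such a fibre. Then a permutation of the labels, or of the indices, changes orientations by its sign. The $k$ cells of a pencil induce the same orientation on their common facet, since the summation maps agree, and are onto, on the coordinate hyperplane containing that facet. Give the facet this orientation.

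Put $\alpha_1:=\frac12$, $\alpha_2=\dots=\alpha_k:=0$, and $\alpha_i:=1$ for $i\in J_1$. Define an equivariant map $G:Y\to Q$ by

$$G(\lambda^1,\dots,\lambda^k):=\sum_j\langle\alpha,\lambda^j\rangle\,\bar e_j.$$

At a zero of $G$ the common value of the $\langle\alpha,\lambda^j\rangle$ must be $\frac12$. So one support is $\{1\}$, and each of the others pairs an element of $\{2,\dots,k\}$ with an element of $J_1$. Thus $G$ has one zero in the interior of each cell $\pi\ell'$, where $\ell'$ is the restriction of a standard labelling, and no other zeros.

Let $\deg\ell'$ be the degree of $G$ about $0$ on the cell $\ell'$. It is invariant under $\mathfrak S_k$, since $\pi$ changes the orientations of both the cell and $Q$ by $\operatorname{sgn}\pi$. The map $G$ is affine on each cell and is unchanged by permutations of $J_1$. Hence on restrictions of standard labellings $\deg\ell'=\pm\delta_1(\ell')$, with one common sign. Consequently, for every subgroup $\Gamma\subseteq\mathfrak S_k$,

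$$\pm[\mathfrak S_k:\Gamma]\,\gamma=\sum_{\ell'\bmod\Gamma}\deg\ell'\cdot\beta(\ell').\tag{9}$$

Let $\Gamma$ be a Sylow $p$-subgroup. The sizes of its orbits in $[k]$ are powers of $p$, so it is not transitive. It therefore fixes a nonzero vector of $Q$, and the corresponding constant map $Y\to Q\setminus\{0\}$ is $\Gamma$-equivariant. Since $Q\setminus\{0\}$ is $(k-3)$-connected, this map and $G$ are equivariantly homotopic on the $(k-3)$-skeleton, as maps into $Q\setminus\{0\}$. So the cochain $\deg$ is the coboundary of an equivariant difference cochain [3, Section II.3]. With our orientations this means that

$$\deg\ell'=\sum_{\tau\ni\ell'}c(\tau),$$

where $\tau$ runs over pencils and $c$ is a $\Gamma$-invariant integer function. As the action is free, the right side of (9) equals

$$\sum_{\tau\bmod\Gamma}c(\tau)\sum_{\ell'\in\tau}\beta(\ell'),$$

which vanishes by Lemma 4. The indices of the Sylow subgroups have greatest common divisor $1$, and so $\gamma=0$. □

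**Theorem 2.** *Suppose that $k\ge2$ is not a prime power, $d\ge(k+1)^2$, and $m=(k-1)(d+1)+1$. Then there are a closed ball $K\subseteq\mathbf R^d$ and polynomial maps $T_1,\dots,T_m:K\to\mathbf R^d$ such that the functions*

$$f_i(x,y):=\langle T_i(x),y-x\rangle$$

*satisfy* (i)–(iii) *of Theorem 1, but problem* (3) *has no solution.*

*Proof.* We start from points whose Tverberg partitions have prescribed class sizes; configurations of this kind are due to White [15]. Let $u_0,\dots,u_d$ be the unit vectors of $\mathbf R^{d+1}$, and put

$$b_i:=u_0+\sum_{t:\ o_t=i}u_t\quad(i\in J_0),\qquad b_i:=u_t\quad(i\in J_t,\ t\ge1).$$

Suppose that $y\ne0$ is a nonnegative combination of the $b_i$ within each class of $\ell$. If $y_0=0$, then $y_t>0$ for some $t\ge1$, and all $k$ classes meet $J_t$, which is impossible. So we may assume $y_0=1$. Each class then contains exactly one index of $J_0$, with coefficient $1$. The class of the index $o_t$ shows that $y_t\ge1$. Each of the other $k-1$ classes therefore contains an index of $J_t$. This exhausts $J_t$, and $y_t=1$.

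Thus $\ell$ is standard up to a permutation of the labels, and all coefficients equal $1$. Conversely, for such $\ell$ the sum of the $b_i$ over each class is $u_0+\dots+u_d$.

Let $a_i\in\mathbf R^d$ consist of the last $d$ coordinates of $b_i/\|b_i\|_1$. For $x\in\mathbf R^d$ write $a+x:=(a_i+x)_{i\in[m]}\in M$. Equation (6) for $z=a+x$ is equivalent to the square linear system

$$A_\ell(a)\lambda+\mathbf 1\otimes(0,x)=\mathbf 1\otimes(1,0)\tag{10}$$

in $(\lambda,x)$. By the preceding argument, it has a solution with $\lambda\ge0$ exactly when $\ell$ is standard up to a permutation of the labels. That solution is unique and has all $\lambda_i>0$, so the matrix of (10) is nonsingular. For two standard labellings these matrices differ by permutations of columns within the sets $J_t$. Hence the sign of the determinant is $\pm\delta_1(\ell)\cdots\delta_d(\ell)$, with one common sign.

The list of labellings, the positivity of $\lambda$ and these signs persist under small perturbations of $a$. For standard $\ell$, the points $z-x$ with $x\in\mathbf R^d$ and $(z,\lambda)\in R_\ell$ not simple form a set of dimension at most $dm-2$. We perturb $a$ so that it lies in none of these sets. Then $x\mapsto a+x$ meets $\Sigma$ only in simple points, one for each standard labelling. At such a point the determinant in (8) equals that of (10), as one sees by applying the shear $(s,y)\mapsto(s,y-sx)$ in $\mathbf R\times\mathbf R^d$.

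Let $K$ be a closed ball about $0$ of radius greater than $\max_i\|a_i\|$. Its interior contains all $x$ with $a+x\in\Sigma$. So the map $(K,\partial K)\to(M,U)$, $x\mapsto a+x$, has class $\pm\gamma$, which is zero by Lemma 5. By (7), its restriction to $\partial K$ extends to a continuous map $T=(T_1,\dots,T_m):K\to U$. On $\partial K$ we have $\langle T_i(x),x\rangle>0$ for all $i$. This inequality and the inclusion $T(K)\subseteq U$ survive small uniform perturbations, so we may take $T$ polynomial.

Conditions (i) and (ii) of Theorem 1 are clear, and (iii) holds by Remark 1. A boundary point $x$ belongs to no $S_I$, since $f_i(x,0)<0$ for all $i$. By the separation theorem, an interior point $x$ belongs to $S_I$ if and only if $0\in\operatorname{conv}\{T_i(x)\mid i\in I\}$. Since $T(x)\notin\Sigma$, problem (3) has no solution. □

*Remark 3.* For small $\varepsilon>0$ the maps $h_i(x):=x-\varepsilon T_i(x)$ send $K$ into itself. For each $x$, Tverberg's theorem splits $h_1(x),\dots,h_m(x)$ into $k$ groups whose convex hulls have a common point. By Theorem 2, no such common point is ever $x$ itself. Thus the natural common generalization of the theorems of Brouwer and Tverberg fails for these $k$ and $d$.

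## 4. Extension

Now let $Z$ be the space of real symmetric, or of complex Hermitian, $m\times m$ matrices, and let $P$ be the positive semidefinite cone. For the base formed by the matrices of trace one, the two gauge functions of [10] are the largest and the smallest eigenvalue. So (1) asks for one nonnegative eigenvalue of $F(x^*,y)$, and (2) asks for $m$ of them.

If we only count eigenvalues, Greenberg's theorem [5] carries over with subspaces in place of coalitions, and no restriction on $k$ appears.

**Theorem 3.** *Let $m\ge(k-1)(d+1)+1$, and let $F:K\times K\to Z$ satisfy, for all $x,y\in K$ and all vectors $u$:*

(i) *$F(x,x)\in P$;*

(ii) *$F(\cdot,y)$ is continuous;*

(iii) *$\{\xi\in K\mid u^*F(x,\xi)u<0\}$ is convex.*

*Then there exists $x^*\in K$ such that $F(x^*,y)$ has at least $k$ nonnegative eigenvalues, counted with multiplicity, for every $y\in K$.*

*Proof.* Let $C(y)$ be the closed set of those $x$ for which $F(x,y)$ has at least $k$ nonnegative eigenvalues. By the KKM Lemma [4] it suffices to show that $\operatorname{conv}\{y_1,\dots,y_n\}\subseteq\bigcup_iC(y_i)$. Suppose that $x$ violates this inclusion. By Carathéodory's theorem we may assume $n\le d+1$. Each $F(x,y_i)$ is negative definite on a subspace of codimension at most $k-1$, and these subspaces share a vector $u\ne0$. Then (iii) gives $u^*F(x,x)u<0$, contrary to (i). □

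The example of Remark 2, written with diagonal matrices, shows that this bound on $m$ is sharp.

The stronger demand, analogous to (3), is that all $F(x^*,y)$ be positive semidefinite on one fixed subspace of dimension $k$. This is the strong problem (2) for a cone which is not pointed. We obtain it for variational inequalities from Theorem 1. The proof adapts a diagonalization used for constant matrices by Knill, Laflamme and Viola [7] and by Li and Poon [8]. We do not claim that the resulting bound is sharp.

**Theorem 4.** *Let $k$ be a prime power and $m\ge(k-1)(d+1)^2+d$. Let*

$$F(x,y):=\sum_{t=1}^d(y_t-x_t)B_t(x)$$

*with continuous maps $B_t:K\to Z$. Then there exist $x^*\in K$ and a $k$-dimensional subspace $V$ such that $F(x^*,y)$ is positive semidefinite on $V$ for all $y\in K$.*

*Proof.* Put $n:=(k-1)(d+1)+1$, let $B_0$ be the identity matrix, and fix $\varepsilon>0$. We construct continuous fields of unit vectors $u_1,\dots,u_n$ on $K$ with

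$$|u_i^*B_tu_h|\le\varepsilon\qquad(i\ne h,\ \ 0\le t\le d).$$

Take $u_1$ constant. Given $u_1,\dots,u_r$ with $r<n$, form the matrix with the $\rho:=r(d+1)\le m-d$ rows $u_i(x)^*B_t(x)$. The $\rho\times m$ matrices of rank less than $\rho$ have real codimension at least $m-\rho+1>d$. So our matrix function is uniformly within $\varepsilon$, in operator norm, of a continuous one of constant rank $\rho$. The kernels of the latter form a vector bundle of positive rank over the contractible set $K$. Any unit section of it serves as $u_{r+1}$.

Apply Theorem 1 to the $n$ functions $f_i(x,y):=u_i(x)^*F(x,y)u_i(x)$. We obtain a point $x$ and groups $I_1,\dots,I_k$. The $f_i(x,\cdot)$ are affine, so the minimax theorem gives probability vectors $\lambda^j$ supported in $I_j$ with $\sum_i\lambda^j_if_i(x,y)\ge0$ for all $y\in K$.

Let $\varepsilon\to0$ along a sequence for which the groups are fixed and $x$, $\lambda^j$, $u_i(x)$ converge. Denote the limits by $x^*$, $\lambda^j$, $u_i$, and put $w_j:=\sum_i\sqrt{\lambda^j_i}\,u_i$. The vectors $w_j$ are orthonormal, and for every $y\in K$ the matrix $\big(w_j^*F(x^*,y)w_h\big)_{j,h}$ is diagonal with nonnegative entries. Their span is the required subspace. □
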